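\documentclass[9pt,final,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\operatorname{\mathsf{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\mc}{\mathcal}

\title{Constrained linear--quadratic predictive control with preview
information: one noisy channel generically gives exponential forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nominal model predictive control with a disturbance forecast is studied for
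linear systems with polytopic constraints and a positive definite quadratic
cost. When constraints stay active, the influence of the distant future on the
present decision may decay only polynomially. We show that a small random
component in the disturbance restores exponential decay, even if it enters
through a single scalar channel. We assume that the constraints can be met with
a margin, that the random component has conditional densities at most
$1/\sigma$, and that the plant is stabilizable along the faces of the
constraint set when this component is regarded as an input. The two ends of a
$K$-step problem, with end prices of size $O(K)$, then decouple in expectation
at the rate $e^{-c\sigma K}$, and the power of $\sigma$ is optimal. For any
given state and input polytopes, the stabilizability condition holds for all
plants outside a proper algebraic set. It cannot be replaced by
controllability from the noise. Under these assumptions, an initially feasible
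nominal controller with a small constraint back-off $\delta$, and a forecast
accurate to order $\delta$ for sufficiently many steps $N$, is recursively
feasible. Its expected long-run loss per step against a clairvoyant controller
is $O(N^2(\delta+e^{-c\sigma N}))$, and $\delta$ may be exponentially small in
$N$. The rest of the forecast may change arbitrarily, provided that each
forecast is itself feasible with a margin.
\end{abstract}

\section{Introduction}

Model predictive control (MPC) is used chiefly because it handles
constraints, and its nominal stability theory is well
understood~\cite{MRR00}. It also offers an obvious way to use a forecast of
the disturbance, namely to insert it in the prediction model. Baldivieso
Monasterios and Trodden~\cite{BT19} analysed the resulting controller. They
translated the cost and the terminal ingredients to an equilibrium determined
by the last entry of the forecast, and obtained convergence to a neighbourhood
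of the origin when each forecast is close to the shifted previous one. The
newest and most distant entry of the forecast is restricted along with all the
others. They also asked what happens when the forecast changes arbitrarily.
Intuition suggests that distant entries should hardly matter.

Without constraints this is true. The influence of the forecast, and the loss
against a clairvoyant controller, decay exponentially with the lead
time~\cite{Yu20,Zhang21}. With constraints, the known exponential bounds
require the control input to keep some authority along the active constraints.
This is expressed as a uniform controllability condition~\cite{XA19}, or as a
uniform constraint qualification~\cite{SAZ22}. The regret bound of Lin
\emph{et al.}~\cite{Lin22} for constrained MPC rests on assumptions of this
kind near the clairvoyant trajectory. For linear costs, Shin and
Zavala~\cite{SZ23} assume uniformly well-conditioned optimal bases and leave
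open when that holds. Other analyses assume a turnpike
property~\cite{GP20}, or measure the set of safe states instead of the
cost~\cite{LO23}. Assumptions on the active constraints are hard to verify,
and they can fail when an actuator saturates or a state rides its bound for a
long time. These are the situations in which a forecast is most useful.

Real disturbances are not exactly deterministic, and randomness often removes
degeneracy. This is the idea of smoothed analysis~\cite{ST04}. Random rewards
produce correlation decay in decision networks~\cite{GGW14}, and
nondegenerate random forcing makes action minimizers
hyperbolic~\cite{EKMS00,KZ17}. In those results the randomness acts on every
decision variable or coordinate. In preview control it usually does not. Wind
speed, road height or a load is one scalar signal acting on a plant with many
states. In the example of~\cite{BT19}, the disturbance set is a line segment in
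the plane. Most equations of the optimal control problem are then not perturbed
at all, and an active constraint can hide a mode from the noise.

The aim of this note is to show that one noisy channel is nevertheless enough
for almost every plant. Our contributions, all for polytopic constraints and a
positive definite quadratic cost, are as follows. We introduce a condition in
which the \emph{disturbance} supplies the authority that the control has lost,
give a finite test for it, and prove that it is generic even for a scalar
disturbance (Theorem~\ref{thm:generic}). Under this condition and a feasibility
margin, a random component with bounded conditional densities forces
exponential forgetting, whatever deterministic signal it is added to
(Theorem~\ref{thm:forget}). No independence, stationarity or constraint
qualification is assumed. We then show that a nominal controller with a small
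back-off and a long, accurate forecast window is recursively feasible and
nearly matches the clairvoyant cost, while the forecast beyond that window is
free to jump (Theorem~\ref{thm:loop}). The plant of~\cite{BT19} passes the
test. Examples show that some condition on the faces is needed, and that the
dependence on the noise level in Theorem~\ref{thm:forget} has the optimal power.

The proofs adapt ideas from other fields. The forgetting theorem combines
analogues of three tools from the theory of random Schr\"odinger operators:
Wegner's estimate~\cite{Weg81}, the Combes--Thomas bound~\cite{CT73} and the
Thouless formula~\cite{Tho72}. Those tools do not apply directly, because our
``operator'' is selected by an optimizer that sees all the noise. We obtain the
first from the area formula for gradient maps, as in the Aleksandrov maximum
principle~\cite[Ch.~9]{GT}, the second by hole filling~\cite{Wid71}, and the
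third from Jensen's formula. The genericity proof uses a dominant-term
construction like those for superregular matrices in coding
theory~\cite{ANP13}. The back-off is a simple form of constraint
tightening~\cite{CRZ01}.

Section~\ref{sec:setup} sets up the problem, and Section~\ref{sec:faces}
introduces the structural condition. Section~\ref{sec:main} contains the
results on forgetting and on the closed loop. Section~\ref{sec:examples} gives
examples and Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

\emph{Notation and basic definitions}: $|\cdot|$ is the Euclidean norm, or the
number of elements of a finite set. For a set $\Z$ and $\theta\ge0$,
$\Z_\theta$ is the set of points whose closed $\theta$-ball lies in $\Z$. The
\emph{direction space} of a face of a polytope is the linear subspace parallel
to its affine hull; the polytope itself counts as a face. A minimum over an
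empty set is $+\infty$. Positive constants $c$ and $C$ may change from line to
line. They depend only on $A,B,E,\X,\U,Q,\sup_k|q_k|,\varepsilon$ and $M$,
which are introduced below. In particular they do not depend on any horizon,
on $\sigma$ or $\delta$, or on the law of the disturbance.

\section{Problem setup and basic formulation}
\label{sec:setup}

\subsection{System description and control objective}

We consider the system and constraints
\begin{equation}
x^+=Ax+Bu+w,\qquad z\triangleq(x,u)\in\Z\triangleq\X\times\U,
\label{eq:sys}
\end{equation}
with $x\in\R^n$ and $u\in\R^m$. We write $F\triangleq[A\ \ B]$. A
\emph{trajectory} for a given disturbance sequence is a sequence of pairs $z_k$
with $x_{k+1}=Fz_k+w_k$. It is a \emph{true} trajectory if $w$ is the actual
disturbance.

\begin{assumption}[Plant and cost]\label{as:basic}
The pair $(A,B)$ is reachable, and $\X$ and $\U$ are compact polytopes with
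nonempty interiors. The stage cost is
$\ell_k(z)=\tfrac12z^\top Qz+q_k^\top z$, where $Q$ is symmetric positive
definite and $(q_k)$ is a known, deterministic, bounded sequence.
\end{assumption}

\begin{assumption}[Random component]\label{as:noise}
The disturbance is $w_k=\bar w_k+Ed_k$, with $E\in\R^{n\times r}$. For some
$\sigma\in(0,1]$, each scalar entry of the sequence $d$ has a density bounded
by $1/\sigma$, conditionally on the sequence $\bar w$ and on all other entries
of $d$.
\end{assumption}

The main case of interest is $r=1$. For example, $\bar w$ may be any fixed
sequence, and the $d_k$ may be independent and uniform on an interval of length
$\sigma$.

\begin{assumption}[Feasibility with a margin]\label{as:margin}
For some $\varepsilon>0$ there is, almost surely, a true trajectory $\bar z$
with $\bar z_k\in\Z_\varepsilon$ for all $k\ge0$.
\end{assumption}

The trajectory $\bar z$ may depend on the whole disturbance sequence, and is
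not known to the controller. The disturbance need not be small or slowly
varying.

Let $J^*_T$ be the least value of $\sum_{k<T}\ell_k(z_k)$ over true
trajectories in $\Z$ with any initial state, and let $z^*$ be the minimizer.
The objective is to keep the closed-loop pairs $z(t)$ in $\Z$ while making the
regret
\[
\Reg_T\triangleq\sum_{t=0}^{T-1}\ell_t\bigl(z(t)\bigr)-J_T^*
\]
small. With $q_k=0$ this is regulation to the origin, as well as the
disturbance allows.

\subsection{A nominal MPC formulation with disturbance information}

At time $t$ the controller measures $x(t)$ and receives a forecast
$\hat w_{0|t},\dots,\hat w_{N-1|t}$. For a fixed back-off $\delta>0$, it solves
\begin{align*}
\mathbb P(t)\colon\quad\min\ &\sum_{i=0}^{N-1}\ell_{t+i}(z_i)+V_{f,t}(x_N)\\
\text{subject to }\ &x_0=x(t),\quad x_{i+1}=Fz_i+\hat w_{i|t},\\
&z_i\in\Z_{(i+1)\delta},\qquad i=0,\dots,N-1,
\end{align*}
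and applies the first input. The terminal function $V_{f,t}$ may take the value
$+\infty$, so it includes any terminal set.

\begin{assumption}[Forecast and terminal ingredients]\label{as:info}
There are constants $e,M\ge0$ such that the following hold at each time $t$.
\begin{enumerate}
\item $|\hat w_{i|t}-w_{t+i}|\le e$ for $0\le i<N$.
\item $V_{f,t}$ is proper, closed, convex and bounded below. Some trajectory
$\hat z_0,\dots,\hat z_{N-1}\in\Z_\varepsilon$ for the forecast, with any
initial state, ends at a state $\hat x_N$ with
$V_{f,t}(\hat x_N)\le\inf V_{f,t}+M$.
\end{enumerate}
\end{assumption}

Nothing links $V_{f,t}$ to $V_{f,t+1}$, and both the forecast errors and the
terminal functions may be chosen adversarially. Three choices are worth noting.
\begin{itemize}
\item $V_{f,t}=0$ is allowed. If $e$ is small relative to $\varepsilon$, then
$\hat z$ exists after halving $\varepsilon$ (Appendix~\ref{app:repair}).
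\item The translated terminal cost and set of~\cite{BT19} are allowed whenever
that set contains such a state $\hat x_N$.
\item If the forecast extends beyond $N$ steps, $V_{f,t}$ may be the optimal
cost of the remaining stages. By~\eqref{eq:osc} below, the second condition
holds with $M\le C$ whenever the long forecast admits a trajectory in
$\Z_\varepsilon$. The entries beyond lead $N$ may be completely wrong.
\end{itemize}

\subsection{Issues that arise from active constraints}

While the optimal trajectory stays on given faces of $\Z$, its variations are
confined to the direction spaces of those faces. This has three consequences.
\begin{itemize}
\item \emph{Loss of control authority}. The variations follow a switched
system of zero dynamics. This may have an undamped mode, which carries
information from the distant future to the present.
\item \emph{Modes hidden from the noise}. Noise can destroy such a mode only if
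it excites it. An input that holds a state on its bound may cancel the noise
exactly, even when $(A,E)$ is controllable.
\item \emph{Dependence of the faces on the noise}. The optimizer chooses the
faces after seeing the whole disturbance. The switched system is therefore not
a product of independent random matrices.
\end{itemize}
The next section deals with the second issue, and Section~\ref{sec:main} with
the other two.

\section{Stabilizability along the faces of the constraint set}
\label{sec:faces}

\subsection{Persistent sequences of faces}

A \emph{word} is a finite sequence $T_0,\dots,T_K$ of direction spaces of faces
of $\Z$. A \emph{motion} along it consists of vectors
$\xi_k=(\chi_k,\nu_k)\in T_k$ and $\eta_k\in\R^r$ with
\begin{equation}
\chi_{k+1}=A\chi_k+B\nu_k+E\eta_k,\qquad 0\le k<K.
\label{eq:motion}
\end{equation}
By convention $\eta_K=0$. The word is \emph{persistent} if every sequence
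$\eta_0,\dots,\eta_{K-1}$ occurs in some motion. Only persistent words can
describe a trajectory for an open set of values of $d$. Consecutive subwords of
a persistent word are persistent.

\begin{assumption}[Face stabilizability]\label{as:face}
There are $\kappa\ge1$ and $\rho\in(0,1)$ with the following property. For
every motion along a persistent word, there is a motion along the same word,
with the same $\chi_0$, such that
$|\xi_k|+|\eta_k|\le\kappa\rho^k|\chi_0|$ for all $k$.
\end{assumption}

Here $\eta$ is used as though it were a control. The controller cannot choose
the disturbance, but we shall see that randomness has much the same effect on
sensitivity. The assumption involves only $(A,B,E,\X,\U)$, and it can be
verified by finitely many rank computations.

\begin{lemma}[Finite test]\label{lem:test}
Suppose that, for some $J$, every motion along every persistent word
$T_0,\dots,T_J$ can be replaced by one with the same $\chi_0$ and with
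$\chi_J=0$. Then Assumption~\ref{as:face} holds.
\end{lemma}

If $E$ has rank $n$, the test holds with $J=1$ for every plant. The next result
shows that far less is needed.

\subsection{One channel is generically enough}

\begin{theorem}\label{thm:generic}
Fix polytopes $\X\subset\R^n$ and $\U\subset\R^m$ with nonempty interiors, and
any $r\ge1$. For all $(A,B,E)$ outside the zero set of a nonzero polynomial,
$(A,B)$ is reachable and the test of Lemma~\ref{lem:test} holds with $J=2n$.
\end{theorem}

The reason is a count of degrees of freedom. For a generic plant, a persistent
word has enough free variables to meet the dynamics without using $\eta$. The
disturbance channel then adds at least one spare variable per step, and $2n$
steps are enough to separate the two ends. The work lies in showing that the
count is valid although the same matrices are repeated at every step.

\section{Forgetting, feasibility and inherent robustness under random
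disturbances}
\label{sec:main}

\subsection{A single optimal control problem}

A segment of a longer optimal trajectory is itself optimal once the multipliers
at its two ends are added as linear prices. For $K\ge1$ and $a,b\in\R^{n+m}$,
we therefore consider
\begin{equation}
\Phi\triangleq\min\Bigl\{a^\top z_0+\sum_{k=0}^K\ell_k(z_k)+b^\top z_K\Bigr\},
\label{eq:block}
\end{equation}
where the minimum is over true trajectories $z_0,\dots,z_K\in\Z$ with any
initial state. Let $z(a,b)$ be the minimizer. The price $a$ summarizes the past
and $b$ summarizes the future. The largest influence of the future on the first
stage is
\[
\Delta(P)\triangleq\sup_{|a|,|b|\le P}\bigl|z_0(a,b)-z_0(a,0)\bigr|.
\]
Let $\mc A$ be the event that some true trajectory $z_0,\dots,z_K$ lies in
$\Z_\varepsilon$.

We first describe the linearization of~\eqref{eq:block}. Equip sequences $\xi$
with the inner product $\langle\xi,\xi'\rangle=\sum_k\xi_k^\top Q\xi_k'$, and
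fix a persistent word $T_0,\dots,T_K$. Let $\Pi$ be the orthogonal projection
onto the space of those $\xi$ that form a motion with $\eta=0$. Let
$\Gamma\eta$ be the $\xi$ of least norm that forms a motion with $\eta$, and
put $G\triangleq\Gamma^*\Gamma$. While the minimizer stays on the faces of this
word, $\Pi$ gives its response to prices, and $G$ is the Hessian of $\Phi$ with
respect to $d$.

The first lemma is deterministic. It says that influence can travel far only if
the optimal cost is strongly curved in the disturbance.

\begin{lemma}[Long-range influence requires curvature]\label{lem:det}
Suppose Assumptions~\ref{as:basic} and~\ref{as:face} hold. For every persistent
word and every integer $L\ge1$, the block of $\Pi$ that links stages $K$ and
$0$ satisfies
\[
\|\Pi_{0K}\|\le C\,e^{-cK/L}\det\bigl(I+L^{-2}G\bigr).
\]
\end{lemma}

The second says that a convex function with bounded slopes is rarely strongly
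curved. It holds however the faces depend on the noise.

\begin{lemma}[Curvature is rare]\label{lem:wegner}
Suppose Assumptions~\ref{as:basic} and~\ref{as:noise} hold, and fix $a,b$ with
$|a|,|b|\le P$. Then, for every $\tau>0$,
\[
\Ex\bigl[\one_{\mc A}\det(I+\tau\nabla^2_d\Phi)\bigr]
\le\exp\bigl(C\tau(K+P)/\sigma\bigr).
\]
\end{lemma}

With $\tau=L^{-2}$, the gain in the first lemma is of order $K/L$, while the
loss in the second is of order $(K+P)/(\sigma L^2)$. The gain wins for large
$L$, and this gives our central result.

\begin{theorem}[Exponential forgetting]\label{thm:forget}
Suppose Assumptions~\ref{as:basic}, \ref{as:noise} and~\ref{as:face} hold. For
all $K\ge1$ and $P>0$,
\begin{equation}
\Ex\bigl[\one_{\mc A}\,\Delta(P)\bigr]
\le CP\exp\Bigl(-c\,\sigma\,\frac{K^2}{K+P}\Bigr).
\label{eq:forget}
\end{equation}
\end{theorem}

For $P=O(K)$ the exponent is of order $\sigma K$. The supremum over prices is
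inside the expectation. This matters in closed loop, where the current state
and the terminal function both depend on the previewed noise.

\subsection{Arbitrarily changing distant predictions}

\begin{theorem}\label{thm:loop}
Suppose Assumptions~\ref{as:basic}, \ref{as:margin} and~\ref{as:info} hold.
There are constants $c,C$ such that the following is true if
\begin{equation}
N\ge C,\qquad \exp(-cN)\le\delta\le c/N,\qquad e\le c\delta,
\label{eq:tuning}
\end{equation}
and $\mathbb P(0)$ is feasible.

(i) Almost surely, $\mathbb P(t)$ is feasible and $z(t)\in\Z$ for all $t\ge0$.

(ii) If Assumptions~\ref{as:noise} and~\ref{as:face} also hold, then for every
$T\ge1$,
\begin{equation}
\Ex[\Reg_T]\le CN+CN^2\bigl(\delta+\exp(-c\sigma N)\bigr)T.
\label{eq:regret}
\end{equation}
\end{theorem}

Part (i) is deterministic: it holds for every disturbance sequence that admits
$\bar z$. The problem $\mathbb P(0)$ is feasible, for instance, when
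$x(0)=\bar x_0$. Strong convexity gives
$\tfrac12\lambda_{\min}(Q)\sum_{t<T}|z(t)-z^*_t|^2\le\Reg_T$, so the closed
loop also follows the clairvoyant trajectory.

\begin{corollary}[Mean-square tracking]\label{cor:track}
In Theorem~\ref{thm:loop}(ii), let the first $N$ entries of the forecast be
exact and take $\delta=\exp(-cN)$. Then
\[
\limsup_{T\to\infty}\frac1T\,
\Ex\Bigl[\Reg_T+\sum_{t<T}|z(t)-z_t^*|^2\Bigr]\le CN^2\exp(-c\sigma N).
\]
\end{corollary}

\begin{corollary}[Generic plants]
For any polytopes $\X,\U$ as above and almost every $(A,B,E)$ with a single
column $E$, Theorems~\ref{thm:forget} and~\ref{thm:loop} and
Corollary~\ref{cor:track} hold without Assumption~\ref{as:face}.
\end{corollary}

\begin{remark}[Comparison with inherent robustness]
The result of~\cite{BT19} allows a short horizon, but limits the revision of
every entry of the forecast. Theorem~\ref{thm:loop} needs a long and accurate
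window, and places no limit on revisions beyond it. Its benchmark is the best
feasible trajectory instead of a neighbourhood of the origin. The controller
solves one convex problem per step, and uses neither an invariant set nor the
law of the noise. The stage cost is not translated as it is in~\cite{BT19}.
\end{remark}

\section{Illustrative examples}
\label{sec:examples}

\subsection{A double integrator with a scalar disturbance}

The example in~\cite{BT19} has
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad
B=\begin{bmatrix}0.5\\1\end{bmatrix},\quad
E=\begin{bmatrix}1\\1\end{bmatrix},
\]
with $\X=[-10,10]^2$, $\U=[-3,3]$ and $w_k=Es_k$, where $|s_k|\le2$. Every such
disturbance satisfies Assumption~\ref{as:margin} with $\varepsilon=1$, as is
seen from the trajectory
\[
\bar x_k=-\bigl(s_k/4,\ s_k/2\bigr),\qquad\bar u_k=-(s_k+s_{k+1})/2.
\]

The test of Lemma~\ref{lem:test} holds with $J=4$. On a face, each of the three
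coordinates of $\xi_k$ is either free or fixed at zero. If $\nu_k$ is free for
some $k\le3$, we can make $\chi_{k+1}=0$, because $[B\ \ E]$ is invertible.
Suppose instead that $\nu_0,\dots,\nu_3$ are fixed. If both coordinates of
$\chi_k$ are fixed for some $k\in\{1,2,3\}$, then $\chi_k=0$. If both are free,
we can choose $\eta_{k-1}$ and $\eta_k$ to make $\chi_{k+1}=0$, because
$[E\ \ AE]$ is invertible. In the remaining case exactly one coordinate is fixed
at each of $k=1,2,3$. Both entries of $E$ are nonzero, so
$(\eta_0,\eta_1,\eta_2)$ is a linear function of $\chi_0\in\R^2$, and the word
is not persistent.

Theorems~\ref{thm:forget} and~\ref{thm:loop} therefore apply to this plant,
for any admissible signal $s$ that includes a scalar component as in
Assumption~\ref{as:noise}.

\subsection{Limits of the forgetting theorem}

Consider the plant
\begin{equation}
(x^1)^+=u+w^1,\qquad (x^2)^+=x^1-x^2+w^2,
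\label{eq:ex}
\end{equation}
with $\X=[-1,1]^2$, $\U=[-2,2]$, $\ell_k(z)=\tfrac12|z|^2-3x^1$,
$\bar w_k=(1,-1)$ and $\varepsilon=1/4$. The cost holds $x^1$ on its upper
bound, which leaves an undamped mode in $x^2$.

\begin{proposition}\label{prop:ex}
(i) Let $E=(1,0)^\top$, so that $(A,E)$ is controllable. For every $K\ge1$ and
every $d$ with $|d_k|\le1/2$, the event $\mc A$ holds and
$\Delta(1)\ge1/(K+1)$.

(ii) Let $E=(0,1)^\top$. Then Assumption~\ref{as:face} holds. For each
$K\ge1$, there is a Gaussian vector $(d_0,\dots,d_{K-1})$ that satisfies
Assumption~\ref{as:noise} with $\sigma=1/(5K+5)$, and for which
$\Ex[\one_{\mc A}\Delta(1)]\ge1/(2K+2)$.
\end{proposition}

By (i), Theorem~\ref{thm:forget} is false if Assumption~\ref{as:face} is
replaced by controllability of $(A,E)$. By (ii), the factor $\sigma$
in~\eqref{eq:forget} cannot be replaced by $\sigma^\theta$ for any $\theta<1$.
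The noise in (ii) is correlated in time. We do not claim that the power is
optimal for independent noise.

\section{Conclusions}
\label{sec:conc}

For almost every linear plant with polytopic constraints and a positive
definite quadratic cost, a small random component in one disturbance channel
makes the distant forecast exponentially unimportant, provided that the
constraints can be met with a margin. The authority that existing analyses ask
of the control input can be supplied by the disturbance. A nominal controller
with an exponentially small back-off and a long exact preview is then
recursively feasible and has exponentially small expected long-run regret,
although the rest of its forecast may jump at every step. Face stabilizability
is sufficient, but we have not shown it to be necessary. Our constants depend
on the dimension and the margin, and have not been optimized. Linear costs and
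curved constraints are not covered.

\appendix

\subsection{Repairing and blending trajectories}
\label{app:repair}

Let $\zeta$ be a sequence of state--input pairs, with states $y_k$. Its
\emph{residuals} for a given disturbance are $r_k=y_{k+1}-F\zeta_k-w_k$. By
reachability, a single residual $r_j$ can be cancelled by a correction that is
linear in $r_j$ and supported on stages $j+1,\dots,j+n$. It can also be
cancelled by one supported on stages $j-n+1,\dots,j$. Summing these corrections
gives a constant $c_1\ge1$ and two operations.
\begin{itemize}
\item \emph{Forward repair} turns $\zeta$ into a trajectory with a prescribed
initial state. It moves stage $k$ by at most $c_1\max_{k-n\le j<k}|r_j|$. The
mismatch in the initial state counts as a residual before the first stage.
\item \emph{Backward repair} turns $\zeta$ into a trajectory with a prescribed
final state. It moves stage $k$ by at most $c_1\max_{k\le j<k+n}|r_j|$. The
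mismatch in the final state is added to the last residual. The initial state is
unchanged if the first $n$ residuals vanish.
\end{itemize}

Let $\zeta_k\in\Z_\theta$, $\bar\zeta_k\in\Z_\varepsilon$ and
$\alpha_k\in[0,1]$. The \emph{blend}
$(1-\alpha_k)\zeta_k+\alpha_k\bar\zeta_k$ lies in
$\Z_{(1-\alpha_k)\theta+\alpha_k\varepsilon}$, and its residuals are
\begin{equation}
(1-\alpha_k)r_k+\alpha_k\bar r_k
+(\alpha_{k+1}-\alpha_k)(\bar y_{k+1}-y_{k+1}).
\label{eq:blend}
\end{equation}
Let $D$ be the diameter of $\Z$, and fix $\lambda\in(0,1)$ with
$c_1D(\lambda^{-1}-1)\lambda^{-n}\le\varepsilon/4$. Call the weights
\emph{slow} if consecutive ratios lie in $[\lambda,\lambda^{-1}]$. For slow
weights, forward repair of the last term in~\eqref{eq:blend} moves stage $k$ by
at most $\alpha_k\varepsilon/4$.

Let $W_s(y)$ be the least value of $\sum_{s\le k<T}\ell_k(z_k)$ over true
trajectories in $\Z$ that start at $y$ at time $s$. Blend a trajectory that
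attains $\inf W_s$ with $\bar z$, using $\alpha_k=\lambda^{k-s}$, and repair
forward. The result starts at $\bar x_s$, stays in $\Z$, and differs from the
original by at most $C\lambda^{k-s}$ at stage $k$. Hence
\begin{equation}
W_s(\bar x_s)\le\inf W_s+C.
\label{eq:osc}
\end{equation}

\subsection{Proofs of Lemma~\ref{lem:test} and Theorem~\ref{thm:generic}}

For the lemma, steer to zero along the first $J+1$ letters of the word, with a
motion of least norm, and remain at zero afterwards. If the word is shorter,
take a motion of least norm with the given $\chi_0$. These choices are linear in
$\chi_0$ and involve finitely many words. So Assumption~\ref{as:face} holds with
$\rho=1/2$ and some $\kappa$.

For the theorem, reachability is generic, so we need only treat the test. Let
$J=2n$, and fix a word $T_k=T_k^x\times T_k^u$, $0\le k\le J$. Consider the
linear map
\[
(\chi,\nu,\eta)\mapsto
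\bigl(\chi_{k+1}-A\chi_k-B\nu_k-E\eta_k\bigr)_{0\le k<J}.
\]
Restrict $\chi_k$ to a subspace $S_k\subseteq\R^n$ and $(\nu_k,\eta_k)$ to a
subspace $S_k'\subseteq\R^{m+r}$, and choose bases. The resulting matrix has $J$
block rows of height $n$. Its \emph{pattern} allows block row $k$ to be nonzero
in the column groups $S_k$, $S_k'$ and $S_{k+1}$ only. The rank is at most the
\emph{term rank}, which is the size of a largest matching of rows to columns
within the pattern.

\emph{Step 1: the rank equals the term rank generically.} It suffices to find
one triple $(A,B,E)$ that gives equality, since a corresponding minor is then a
nonzero polynomial. We may replace the block row $[-A\ \ {-B}\ \ {-E}\ \ I]$ by
any $n\times(2n+m+r)$ matrix whose last $n$ columns are independent, because
multiplication by the inverse of that last block preserves the rank.

Suppose first that all $S_k$ and $S_k'$ are spanned by coordinate vectors. Order
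the columns of the unrestricted matrix as
$\chi_0,(\nu_0,\eta_0),\chi_1,\dots,\chi_J$. Give each allowed entry $(i,j)$ the
value
\[
\exp\bigl(-\beta(j-\gamma i)^2\bigr),\qquad\gamma=(n+m+r)/n.
\]
These values are invariant under $(i,j)\mapsto(i+n,\,j+n+m+r)$, so all block rows
are equal. The allowed columns of each row form an interval, whose two ends are
nondecreasing in the row index. Therefore, if a square submatrix has a perfect
matching within the pattern, uncrossing pairs shows that its order-preserving
matching is also within the pattern. That matching is the unique minimizer of
$\sum(j-\gamma i)^2$, and it dominates the determinant as $\beta\to\infty$. For
large $\beta$ all such minors are nonzero, including the determinant of the last
block. This proves equality.

For general subspaces, choose coordinates in $\R^n$ in which each $S_k$ projects
isomorphically onto the first $\dim S_k$ coordinates. Under the map
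$\operatorname{diag}(1,h,\dots,h^{n-1})$, each $S_k$ converges as $h\to0$ to the
span of the first $\dim S_k$ coordinate vectors. Do the same for the $S'_k$ in
$\R^{m+r}$. Rank is lower semicontinuous, so the block row just constructed
attains the term rank on the transformed subspaces for small $h$. The two changes
of coordinates do not depend on $k$ and can be absorbed into the block row. This
completes the step.

\emph{Step 2: counting.} Let $M_0$ be the matrix with $S_k=T_k^x$ and
$S_k'=T_k^u\times\{0\}$. Let $M^{11}$ be the one with $S_k=T_k^x$ and
$S'_k=T_k^u\times\R^r$. Obtain $M^{01}$, $M^{10}$ and $M^{00}$ from $M^{11}$ by
deleting the group $S_0$, the group $S_J$, or both. There are finitely many
words, so we may assume that all these matrices attain their term ranks.

Suppose the word is persistent, which means that $\rank M^{11}=\rank M_0$. If a
largest matching for $M_0$ missed a row, an $\eta$-column of that block row would
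enlarge it, which is a contradiction. So every interval $I$ of block rows meets
at least $n|I|$ columns of $M_0$.

Define the \emph{excess} of $I$ in $M^{ij}$ to be $n|I|$ minus the number of
columns that it meets. By the deficiency form of Hall's
theorem~\cite[Sec.~1.3]{LP86}, the number of rows minus the term rank is the
maximum, over sets of rows, of their number minus the number of columns met. It
is enough to consider unions of block rows, and nonadjacent intervals meet
disjoint column groups. Hence $nJ-\rank M^{ij}$ is the largest total excess of a
family of disjoint, nonadjacent intervals.

The $\eta$-columns lower the excess of $I$ by at least $|I|$. Each deleted group
that $I$ meets raises it by at most $n$. The full interval thus has excess at
most $2n-J=0$. Any other interval with positive excess meets exactly one deleted
group, and has length at most $n-1$. Two such intervals at opposite ends are not
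adjacent. The deficiency is therefore a function of $i$ plus a function of $j$,
and so
\begin{equation}
\rank M^{11}-\rank M^{01}=\rank M^{10}-\rank M^{00}.
\label{eq:ranks}
\end{equation}
The left side is the codimension in $T_0^x$ of the space of initial states of
motions. The right side is the same codimension for motions with $\chi_J=0$. The
second space is contained in the first, so they are equal. \hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:det}}

We allow $\eta$ to vary at a complex price, prove decay for that problem, and
then remove the variation.

\emph{Step 1: a rational function.} Write $v=(\xi,\eta)$ for a complex motion.
Let $\tau=L^{-2}$ and $\omega=\tau\exp(\mathrm i\vartheta)$, where
$|\vartheta|<\pi$. Define
\[
\mc B(v,v')=\sum_k\bigl(\xi_k'^{*}Q\xi_k+\omega^{-1}\eta_k'^{*}\eta_k\bigr),
\]
and let $\|v\|^2=\sum_k(\xi_k^*Q\xi_k+L^2|\eta_k|^2)$. Then
\begin{equation}
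|\mc B(v,v')|\le\|v\|\|v'\|,\qquad
|\mc B(v,v)|\ge\cos(\vartheta/2)\|v\|^2.
\label{eq:sector}
\end{equation}
Both inequalities also hold for sums over any set of stages.

Let $f$ and $f'$ be real sequences of unit norm, supported on stages $0$ and $K$
respectively. Let $v$ be the motion with
$\mc B(v,v')=\sum_k\xi_k'^*Qf_k$ for all motions $v'$. Every motion has the form
$(\xi^0+\Gamma\eta,\eta)$, where $\xi^0$ is in the range of $\Pi$ and
$\Gamma\eta$ is orthogonal to that range. It follows that
\[
\xi=\Pi f+\omega\,\Gamma(I+\omega G)^{-1}\Gamma^*f.
\]
So $\varphi(\omega)\triangleq\langle f',\xi\rangle$ is rational in $\omega$, with
$\varphi(0)=\langle f',\Pi f\rangle$, and $\varphi(\omega)\det(I+\omega G)$ is a
polynomial.

\emph{Step 2: decay on the circle.} Let $\mc E_i$ be the part of $\|v\|^2$ that
comes from stages $k\ge i$. By~\eqref{eq:sector},
$\mc E_0\le\cos^{-2}(\vartheta/2)$.

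Take $i\ge1$ with $i+L\le K$, and let $i\le l<i+L$. Apply
Assumption~\ref{as:face} to the real and imaginary parts of $v$ on the subword
$T_l,\dots,T_K$. This gives a motion $g^l$ that starts from $\chi_l$, and whose
stage $k$ has Euclidean norm at most $C\rho^{k-l}|\chi_l|$. Let $v^l$ be the
motion equal to $v$ before stage $l$ and to $g^l$ from then on. Put
$v'=L^{-1}\sum_lv^l$.

The motion $v-v'$ vanishes before stage $i$, so $\mc B(v,v-v')=0$.
By~\eqref{eq:sector} on the stages $k\ge i$,
\[
\cos^2(\vartheta/2)\,\mc E_i\le\|v'\|_{\ge i}^2,
\]
where the subscript indicates the stages included. On those stages,
\[
v_k'=\alpha_kv_k+L^{-1}\sum_{l\le k}g^l_k,
\]
with $0\le\alpha_k\le1$, and $\alpha_k=0$ for $k\ge i+L$. The factor $L^{-1}$
cancels the weight $L$ that $\|\cdot\|$ puts on $\eta$. Young's convolution
inequality therefore bounds the squared norm of the second term by
$C\sum_l|\chi_l|^2$. Thus
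$\|v'\|^2_{\ge i}\le C_1(\mc E_i-\mc E_{i+L})$ with $C_1$ independent of $L$, and
\[
\mc E_{i+L}\le\bigl(1-C_1^{-1}\cos^2(\vartheta/2)\bigr)\mc E_i.
\]
We can apply this $\lfloor(K-1)/L\rfloor\ge K/L-1$ times, starting at $i=1$. Since
$|\varphi(\omega)|^2\le\mc E_K$,
\begin{equation}
\log|\varphi(\omega)|\le-\log\cos\frac\vartheta2
-\frac{\cos^2(\vartheta/2)}{2C_1}\Bigl(\frac KL-1\Bigr).
\label{eq:circle}
\end{equation}

\emph{Step 3: Jensen's formula.} The logarithm of the modulus of a polynomial at
$0$ is at most its mean on the circle $|\omega|=\tau$. For an eigenvalue $g\ge0$
of $G$, the mean of $\log|1+\omega g|$ on this circle is
$\max\{0,\log\tau g\}\le\log(1+\tau g)$. Averaging~\eqref{eq:circle} gives
\[
\log|\varphi(0)|\le\log2-\frac{K/L-1}{4C_1}+\log\det(I+\tau G).
\]
As $f$ and $f'$ were arbitrary and $\Pi$ is self-adjoint, the lemma follows.
\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:wegner}}
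\label{app:wegner}

Condition on $\bar w$ throughout. The chain rule and Assumption~\ref{as:noise}
show that any finite set $I$ of entries of $d$ has a joint density at most
$\sigma^{-|I|}$, given the other entries.

We use the usual piecewise affine structure of a parametric quadratic
program~\cite{BMDP02}. Choose one face of $\Z$ for each stage. Consider the
parameters, in the disturbance and the prices, for which the minimizer
of~\eqref{eq:block} lies in the relative interiors of these faces. By the
optimality conditions, this set is convex and is described by finitely many
linear relations. On it, the minimizer is the minimizer over the affine hulls of
the faces, and is affine in the parameters. These finitely many sets partition
the feasible parameters, and their boundaries have measure zero. In particular,
for fixed $a,b$, the convex function $\Phi$ is quadratic near almost every
feasible $d$. Call such a point \emph{regular}.

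\emph{Step 1: the slopes are bounded.} Suppose $\mc A$ holds, and change one entry
of $d_k$ by a small amount $h$. Blend the minimizer with a trajectory in
$\Z_\varepsilon$, using the slow weights $\alpha_j=C|h|\lambda^{|j-k|}$. Repair
forward with respect to the changed disturbance. Stage $j$ moves by at most
$\alpha_j\varepsilon/4$, plus $c_1\|E\||h|$ if $k<j\le k+n$. For $C$ large enough
this is at most $\alpha_j\varepsilon$, so the result is feasible. It differs from
the minimizer by at most $C\alpha_j$ at stage $j$. Using both signs of $h$, we
find that at regular points each partial derivative of $\Phi$ with respect to an
entry of $d_k$ is bounded in modulus by
\[
P_k\triangleq C\bigl(1+P\lambda^k+P\lambda^{K-k}\bigr).
\]
Note that $\sum_kP_k\le C(K+P)$.

\emph{Step 2: the area formula.} Write $G=\nabla_d^2\Phi$. Take a set $I$ of
scalar entries of $d$ and fix the others. Let $\Omega$ be the set of $d_I$ for
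which $d$ is regular, $\mc A$ holds and $\det G_{II}>0$. The map
$d_I\mapsto\nabla_{d_I}\Phi$ is injective on $\Omega$. Indeed, a convex function
with equal gradients at two points is affine between them, which contradicts
$G_{II}\succ0$.

By the change of variables formula, $\int_\Omega\det G_{II}$ is the volume of the
image. This is at most $\prod_{i\in I}2P_{k(i)}$, where $k(i)$ is the time of
entry $i$. Therefore
\[
\Ex[\one_{\mc A}\det G_{II}]\le\prod_{i\in I}\frac{2P_{k(i)}}\sigma.
\]
Since $\det(I+\tau G)$ is the sum of all principal minors of $\tau G$, its
expectation on $\mc A$ is at most $\prod_k(1+2\tau P_k/\sigma)^r$. This is at most
$\exp(C\tau(K+P)/\sigma)$. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:forget}}

Condition on $\bar w$, and fix $a,b$ with $|a|,|b|\le P$. Consider the prices
$(a,sb)$ for $s\in[0,1]$. By the structure described in
Appendix~\ref{app:wegner}, almost every feasible $(d,s)$ has a neighbourhood on
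which the minimizer stays in the relative interiors of fixed faces. The word of
these faces is persistent, because differences of minimizers in the neighbourhood
give motions with every small $\eta$.

Minimizing over the affine hulls of the faces gives
\[
\partial_dz=\Gamma,\qquad\nabla_d^2\Phi=G,\qquad
\partial_sz_0=-\Pi_{0K}Q^{-1}b.
\]
By strong convexity, $z$ is $C$-Lipschitz in the prices. Fubini's theorem and
Lemmas~\ref{lem:det} and~\ref{lem:wegner} now give, for every integer $L\ge1$,
\begin{multline*}
\Ex\bigl[\one_{\mc A}|z_0(a,b)-z_0(a,0)|\bigr]
\le\int_0^1\Ex\bigl[\one_{\mc A}|\partial_sz_0|\bigr]\,ds\\
\le CP\exp\Bigl(-\frac{cK}{L}+\frac{C(K+P)}{\sigma L^2}\Bigr).
\end{multline*}
Choose $L=\lceil C'(K+P)/(\sigma K)\rceil$, with $C'$ so large that the positive
term is at most half the negative one in size. The bound becomes $CP\gamma$, where
$\gamma=\exp(-c\sigma K^2/(K+P))$.

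To pass to the supremum, take an $hP$-net in each of the two balls of radius $P$,
where $0<h\le1$. At most $(3/h)^{2(n+m)}$ pairs are needed. By Lipschitz
continuity,
\[
\Ex[\one_{\mc A}\Delta(P)]\le ChP+(3/h)^{2(n+m)}CP\gamma.
\]
The choice $h=\gamma^{1/(2n+2m+1)}$ proves~\eqref{eq:forget}. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:loop}}

Let $H=\lfloor N/2\rfloor$ and $c_2=\varepsilon/(4c_1)$. Choose the constants
in~\eqref{eq:tuning} so that $4c_1e\le\delta$ and $(N+2c_1)\delta\le\varepsilon/2$.
A \emph{$j$-step plan at time $t$} is a trajectory for the forecast that starts at
$x(t)$ and satisfies the first $j$ constraints of $\mathbb P(t)$.

\emph{Step 1: reachable states and feasibility.} Suppose $\mathbb P(t-1)$ was
feasible. Let $\bar\zeta$ be either $\hat z$ or $(\bar z_{t+i})_{i\ge0}$. We claim:

\smallskip\noindent(R) \emph{For $H-1\le j\le N$, every state within $c_2$ of the
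state of $\bar\zeta$ at lead $j$ is the end of a $j$-step plan at time $t$.}
\smallskip

Let $\zeta$ be the previous optimal plan without its first stage. Then
$\zeta_i\in\Z_{(i+2)\delta}$. Its residuals for the new forecast are at most $2e$,
and it starts within $e$ of $x(t)$. The residuals of $\bar\zeta$ are at most $e$.
Blend the two with the slow weights
\[
\alpha_i=\min\{1,\alpha_0\lambda^{-i}\},\qquad\alpha_0=\delta/(2c_1D).
\]
Since $\delta\ge\exp(-cN)$, these weights equal $1$ from some lead
$i_1\le H-1-2n$ onwards, provided that $c$ is small and $N$ is large.

Stage $i$ of the blend has margin at least $(i+2)\delta+\alpha_i\varepsilon/2$.
Forward repair from $x(t)$ moves it by at most
\[
\alpha_i\varepsilon/4+c_1(2e+\alpha_0D)\le\alpha_i\varepsilon/4+\delta.
\]
The result is therefore a plan. From lead $i_1+n$ onwards it is within $\delta$ of
$\bar\zeta$. Backward repair to the desired end state moves only the last $n$
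stages, by at most $c_1(c_2+\delta)$. They keep a margin of at least
$\varepsilon-\delta-c_1(c_2+\delta)\ge N\delta$, which proves (R).

Taking $j=N$ and the end state $\hat x_N$ shows that $\mathbb P(t)$ is feasible.
Part (i) follows by induction. If $x(0)=\bar x_0$, the same construction with
$\zeta=\bar z$ shows that $\mathbb P(0)$ is feasible.

\emph{Step 2: a bound on multipliers.} Let $g$ and $V$ be closed convex functions.
Suppose that $g\le\inf g+M'<\infty$ on the ball of radius $c_2$ about $\bar y$, and
that $V(\bar y)\le\inf V+M'<\infty$. Let $y^*$ minimize $g+V$. By the
subdifferential sum rule~\cite[Thm.~23.8]{Roc70}, there is $b\in\partial V(y^*)$
with $-b\in\partial g(y^*)$. For $|v|\le c_2$,
\[
b^\top(\bar y-y^*)\le M',\qquad-b^\top(\bar y+v-y^*)\le M'.
\]
Adding these and optimizing over $v$ gives
\begin{equation}
|b|\le2M'/c_2.
\label{eq:mult}
\end{equation}
Define the $P$-Lipschitz envelope
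$V^P(y)\triangleq\min_{y'}\{V(y')+P|y-y'|\}$. If $P\ge|b|$, then
$V(y)\ge V^P(y)\ge V(y^*)+b^\top(y-y^*)$. So $y^*$ also minimizes $g+V^P$, with the
same minimum value. If $V$ has compact domain, the minimax theorem gives
\begin{equation}
V^P(y)=\max_{|a|\le P}\Bigl\{\min_{y'}\bigl[a^\top y'+V(y')\bigr]-a^\top y\Bigr\}.
\label{eq:env}
\end{equation}

For part (ii) we may assume $T>N+1$. Fix $1\le t\le T-N-1$ and put $s=t+H$. Let
$\Lambda_t^j(y)$ be the least stage cost of a $j$-step plan at time $t$ that ends
at $y$. Let $\hat W(y)$ be the optimal cost of the remaining part of
$\mathbb P(t)$ from the state $y$ at lead $H$, including $V_{f,t}$. Recall the true
cost-to-go $W_s$ from Appendix~\ref{app:repair}.

Stage costs are bounded on $\Z$. By (R), Assumption~\ref{as:info}
and~\eqref{eq:osc}, the bound~\eqref{eq:mult} therefore applies with $M'=CN$ to
the pairs
\begin{equation}
(g,V)=(\Lambda_t^H,\hat W)\quad\text{and}\quad
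(g,V)=(\Lambda_{t+1}^{H-1},W_s),
\label{eq:pairs}
\end{equation}
with $\bar y=\hat x_H$ and $\bar y=\bar x_s$ respectively. Fix $P=CN$, independent
of $t$, large enough for both.

\emph{Step 3: the predicted and true costs-to-go nearly agree.} For $|a|\le P$ and
a terminal function $V$, let
\[
\Psi_V(a)\triangleq\min\Bigl\{a^\top x_s+\sum_{k=s}^{t+N-1}\ell_k(z_k)
+V(x_{t+N})\Bigr\},
\]
over true trajectories in $\Z$ with $x_s$ free. Take $V$ to be $V_{f,t}$ or
$W_{t+N}$. Let $g(y)$ be the least value of the first two terms subject to
$x_{t+N}=y$. Backward repair of $\hat z$, or of $\bar z$, shows that $g$ is finite
within $c_2$ of $\hat x_N$, or of $\bar x_{t+N}$. All finite values of $g$ are
$O(N)$.

By~\eqref{eq:mult}, the minimizing trajectory thus solves~\eqref{eq:block} on these
stages, with prices $(a,0)$ and $F^\top b$, where $|b|\le CN$. Let $\Delta_t$ be
the quantity $\Delta(CN)$ for these stages, with $C$ large enough to cover all
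these prices. It depends on the true disturbance only.
Theorem~\ref{thm:forget} and Assumption~\ref{as:margin} give
\begin{equation}
\Ex[\Delta_t]\le CN\exp(-c\sigma N).
\label{eq:Dt}
\end{equation}
The gradient of the concave function $\Psi_V$ is the unique minimizing $x_s$. For
the two choices of $V$, these gradients differ by at most $2\Delta_t$. Hence
$\Psi_{V_{f,t}}-\Psi_{W_{t+N}}$ is within $2P\Delta_t$ of a constant on the ball
$|a|\le P$.

Next put $\hat\Psi(a)=\min_y\{a^\top y+\hat W(y)\}$. We claim that
\begin{equation}
|\hat\Psi(a)-\Psi_{V_{f,t}}(a)|\le CN^2\delta.
\label{eq:perturb}
\end{equation}
Repair a minimizer for $\hat\Psi(a)$ backward, keeping its final state, to obtain a
true trajectory. Each stage moves by at most $\delta$, so it stays in $\Z$, and the
cost changes by at most $CN\delta$. Conversely, repair a minimizer for
$\Psi_{V_{f,t}}(a)$ backward to obtain a trajectory for the forecast. Average it
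with $\hat z$, giving $\hat z$ the weight $(N+1)\delta/\varepsilon$. The average
lies in $\Z_{N\delta}$. The cost of $\hat z$ exceeds $\Psi_{V_{f,t}}(a)$ by at most
$CN$, so convexity gives~\eqref{eq:perturb}.

Finally, $\Psi_{W_{t+N}}(a)=\min_y\{a^\top y+W_s(y)\}$. By~\eqref{eq:env}, the
difference $\hat W^P-W_s^P$ is therefore everywhere within
\[
\mu_t\triangleq2P\Delta_t+CN^2\delta
\]
of a constant.

\emph{Step 4: a descent inequality.} Define
$U_t\triangleq\min(\Lambda_t^H+W_{t+H}^P)$. Let $x_H$ be the state at lead $H$ of
the optimal plan at time $t$. By Step 2 for the first pair in~\eqref{eq:pairs}, it
minimizes $\Lambda_t^H+\hat W^P$. Step 3 then gives
\begin{equation}
\Lambda_t^H(x_H)+W_s^P(x_H)\le U_t+2\mu_t.
\label{eq:near}
\end{equation}
Repair stages $1,\dots,H-1$ of this plan forward from $x(t+1)$, for the next
forecast. Each moves by at most $\delta$. The result is an $(H-1)$-step plan at
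time $t+1$ that ends within $\delta$ of $x_H$. By~\eqref{eq:near}, and Step 2 for
the second pair in~\eqref{eq:pairs},
\begin{align*}
m_t&\triangleq\min(\Lambda_{t+1}^{H-1}+W_s)
=\min(\Lambda_{t+1}^{H-1}+W_s^P)\\
&\le U_t-\ell_t\bigl(z(t)\bigr)+2\mu_t+CN\delta.
\end{align*}

The number $m_t$ is the value of a convex program. Its variables are an
$(H-1)$-step plan and a further pair $z_s\in\Z$, and its terminal cost is
$W_{s+1}(Fz_s+w_s)$. By (R) and~\eqref{eq:osc}, it has a feasible point with
$z_s=\bar z_s$ and cost at most $m_t+CN$. Average a minimizer with this point,
giving the latter the weight $H\delta/\varepsilon$. The cost is now at most
$m_t+CN^2\delta$, and $z_s\in\Z_{H\delta}$. We have thus obtained an $H$-step plan
at time $t+1$, whose end state is within $e$ of $Fz_s+w_s$. Since $W^P_{s+1}$ is
$P$-Lipschitz and at most $W_{s+1}$, it follows that $U_{t+1}\le m_t+CN^2\delta$.
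Therefore
\begin{equation}
\ell_t\bigl(z(t)\bigr)+U_{t+1}\le U_t+4P\Delta_t+CN^2\delta.
\label{eq:descent}
\end{equation}

Sum~\eqref{eq:descent} over $1\le t\le T-N-1$. By (R) and~\eqref{eq:osc},
$U_1\le\inf W_{1+H}+CN\le J_T^*+CN$. Also $U_{T-N}\ge-CN$, and the $N+1$ omitted
stage costs total at most $CN$. Taking expectations and using~\eqref{eq:Dt}
proves~\eqref{eq:regret}. \hfill\IEEEQED

\subsection{Proof of Proposition~\ref{prop:ex}}

In case (i), put $y_0=\dots=y_K=0$.

In case (ii), the test of Lemma~\ref{lem:test} holds with $J=1$, by taking
$\nu_0=0$ and $\eta_0=\chi_0^2-\chi_0^1$. Take $K+1$ independent centred Gaussian
variables of variance $s^2=1/(512(K+1))$, and subtract their average to obtain
$y_0,\dots,y_K$. Put
\[
d_k=(-1)^{k+1}(y_{k+1}-y_k).
\]
The vector $y$ is isotropic on the hyperplane $\sum_ky_k=0$. A unit change in
$d_k$ alone moves it by a vector of squared length
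$(k+1)(K-k)/(K+1)\le(K+1)/4$. So $d_k$ has conditional variance at least
$4s^2/(K+1)$, and conditional density at most $5(K+1)$.

By Kolmogorov's inequality, with probability at least $1/2$ all partial sums of the
original variables are at most $1/16$ in modulus. On this event,
$|\sum_{j\le k}y_j|\le1/8$ and $|y_k|\le1/4$ for all $k$. We restrict attention to
it.

In both cases, the trajectory with $x_k^1=0$ and $x_k^2=-1/2+(-1)^ky_k$ has margin
$1/4$, so $\mc A$ holds. Take $a=0$ and the end cost $\beta x_K^2$, where
$|\beta|\le1$. We claim that the minimizer of~\eqref{eq:block} has $u_K=0$ and
\[
x_k^1=1,\qquad x_k^2=(-1)^k(y_k+\bar y),\qquad
\bar y=-\frac{(-1)^K\beta}{K+1}.
\]
This trajectory has $|u_k|\le1/2$ and $|x_k^2|\le3/4$. Use $x_0^2$, $u_K$ and
$x_0^1,\dots,x_K^1$ as free coordinates. The derivatives of the cost with respect
to the first two vanish. For $k<K$, the derivative with respect to $x_k^1$ is
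\[
-2+u_{k-1}+(-1)^k\sum_{j\le k}(y_j+\bar y)\le-2+\tfrac12+\tfrac98<0,
\]
where $u_{-1}=0$. For $k=K$ it is $-2+u_{K-1}<0$. Each $x_k^1$ is at its upper
bound, so the claim follows by convexity. Changing $\beta$ from $0$ to $1$ moves
$x_0^2$ by $1/(K+1)$, which proves both parts. \hfill\IEEEQED

\end{document}
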